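# Counting cohesive synchronous states in lossy oscillator networks with long lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winding numbers label the phase-cohesive synchronous states of a lossy oscillator network, but do not tell which labels occur. Here we answer this question asymptotically for networks whose junctions are joined by long dissipative lines. For identical oscillators and junctions of degree three, a winding cell holds such a state when the largest mean twist of a cycle is below an explicit threshold $k$, and holds none above it. The window of uncertainty shrinks with the line length, uniformly in the size of the network. With $c$ independent cycles, the number of states is $(k/\pi+o(1))^c$ times the number of spanning trees. For any fixed pattern of junctions, with heterogeneous lines and generic injections, we also obtain the exact asymptotic count. Any nonzero dissipation, with suitable loads and sufficiently long lines, fills almost every cell that contains a cohesive configuration. Lossless long-line networks built on simple cubic graphs fill only a fraction exponentially small in $c$, whatever their loads.

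---

**Multistability and loop flows.** When voltage amplitudes are fixed and inertia is neglected, the phases of a power grid can be modeled by

$$\dot\theta_i=\omega_i-\sum_{j\sim i}h_{ij}(\theta_i-\theta_j),\tag{1}$$

where $\omega_i$ is the injection at node $i$. The usual model of a resistive line is the Kuramoto–Sakaguchi coupling [1],

$$h(x)=a[\sin(x-\phi)+\sin\phi],\tag{2}$$

which is lossless for $\phi=0$. A meshed network can have many stable synchronous states, carrying different loop flows. We ask which loop flows occur, and how many states there are.

**Lossless networks.** Without losses, each winding cell contains at most one cohesive synchronous state [2]. The states of a ring have been counted [3], and occupancy of a given cell is a convex problem [4]. Ferguson [5] proved a Weyl law. If each edge of a graph with $c$ independent cycles is subdivided into $M$ edges, the number of states grows as $M^c$ times an integral over the polytope of feasible circulations. These results rely on conservation of flow.

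**Lossy networks.** Delabays, Jafarpour and Bullo [6] extended at most uniqueness to dissipative couplings. They required dissipation to be small compared with the algebraic connectivity, and conjectured that this restriction is far too strong. The refinement in Ref. [7] has a restriction of the same kind. Neither work says which cells are occupied, and the resulting bound on the number of states is the number of cells. Lossy states have been constructed on trees and rings [8]. Ref. [6] also reports three numerical anomalies: loop flows can raise capacity, dissipation can raise capacity, and dissipation can create additional states.

**Objectives and contributions.** We develop the existence and counting theory for networks of long dissipative lines. The main results are:

- a formula for the frequency and an existence criterion, both uniform in the network size at bounded degree (Theorem 2);
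- the exact asymptotic number of cohesive states for a fixed pattern of junctions and generic injections (Theorem 3);
- a sharp criterion and a closed counting formula for identical oscillators on cubic patterns of any size (Corollary 4).

These results yield rigorous long-line versions of the three anomalies (Theorem 5 and Proposition 6). On arbitrary graphs, we also remove the restriction on dissipation from the uniqueness theorem and prove a spanning-tree formula for the mean number of states (Theorem 1).

*Remark.* Several ideas come from earlier work. The uniqueness proof is a standard maximum principle, close to the monotonicity arguments of Ref. [9]. Plateaus and boundary layers in a single long chain are due to Kopell and Ermentrout [10]. Our frequency formula is an analogue of the critical value of Hamilton–Jacobi equations on networks [11], with junctions acting as flux limiters [12]. The tiling by spanning trees in Section S3 parallels that of tropical Jacobians [13]. The lossless case of the spanning-tree formula is in Ref. [5].

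## RESULTS

We first state the problem and describe its solution. Formal statements are in the Methods Section, and proofs are in the Supplementary Information.

**Cohesive states and winding cells.** Let $G$ be a connected graph with $n$ nodes, $m$ edges, $c=m-n+1\ge1$ independent cycles, and $\tau(G)$ spanning trees. We always assume the following.

**(A)** Each $h_{ij}$ is $2\pi$-periodic and $C^1$, with $h_{ij}'>0$ on $[-\gamma_{ij},\gamma_{ij}]$, where $\gamma_{ij}=\gamma_{ji}\in(0,\pi)$.

For equation (2) with $a>0$ and $0\le\phi<\pi/2$, this means $\gamma<\pi/2-\phi$.

A configuration is *cohesive* if its angular differences $\Delta_{ij}=-\Delta_{ji}$ lie in the box $R=\{|\Delta_{ij}|\le\gamma_{ij}\}$. Let $C$ be the cycle-edge incidence matrix of a fundamental cycle basis. Up to a common rotation, cohesive configurations are the vectors $\Delta\in R$ with $C\Delta=2\pi u$ for some $u\in\mathbb Z^c$. The vector $u$ labels the *winding cell*. The winding number $q_\sigma(u)$ of an oriented cycle $\sigma$ is linear in $u$.

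Synchronous states, with common frequency $-\lambda$, solve

$$F_i(\Delta):=\sum_{j\sim i}h_{ij}(\Delta_{ij})-\omega_i=\lambda\quad\text{for all }i,\qquad C\Delta=2\pi u.\tag{3}$$

A cell is *available* if it contains a cohesive configuration. It is *occupied* if it contains a cohesive synchronous state. Let $N$ be the number of cohesive synchronous states, up to rotation.

*Problem statement.* Determine the occupied cells, their frequencies, and $N$.

**Networks of long lines.** Start from a connected multigraph $\Gamma$, called the *skeleton*, whose vertices are the *junctions*. Loops are allowed. Replace each edge $e$ by a *line*, that is, a path of $\ell_e$ edges, and put $\ell=\min_e\ell_e\ge3$. The lines are *dissipative* if the following holds.

**(B)** All edges of line $e$ have the same bound $\gamma_e$ and the same coupling $h_e$ in both directions. All its interior nodes have the same injection $\omega_e$. The function $h_e$ is $C^2$, with $h_e(0)=0$ and $h_e''(x)+h_e''(-x)>0$ for $|x|\le\gamma_e$.

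Equation (2) satisfies the last condition for every $\phi\in(0,\pi/2)$. The junction injections $\omega_v$ are arbitrary.

The mechanism is as follows. On a dissipative line, the frequency fixes the size of the angular difference, except in short transition layers. The sign is not fixed. It can switch once along the line, and the position of the switch adjusts to the winding numbers. Typically, one cycle or one local pacemaker sets the frequency, and each junction sends its excess flow along a single line toward it. The cell is occupied if these lines can carry the excess.

**Occupied cells and their number.** Define the largest mean twist of a cycle,

$$\kappa(u)=\max_\sigma\frac{2\pi|q_\sigma(u)|}{|\sigma|},\tag{4}$$

where $|\sigma|$ counts edges of $G$. It can be computed in polynomial time [14]. With a common bound $\gamma$, the cell $u$ is available exactly when $\kappa(u)\le\gamma$.

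*Claim.* Consider identical oscillators with coupling (2), fixed $\phi>0$ and $\gamma<\pi/2-\phi$, on a cubic skeleton of any size. Put

$$k_3=\arcsin\frac{\sin\gamma+\tan\phi\,(1-\cos\gamma)}{2}.\tag{5}$$

Outside a window of width $O(\log\ell/\ell)$ around $k_3$, the cell $u$ is occupied if and only if $\kappa(u)<k_3$. Moreover,

$$N=\tau(G)\left[\frac{k_3}{\pi}+O\!\left(\frac{\log\ell}{\ell}\right)\right]^c.\tag{6}$$

The error constants do not depend on the skeleton.

*Remark.* At fixed $c\ge2$, this covers almost every large connected graph without leaves. A skeleton of minimum degree three with $b$ lines has of order $n!\,n^{b-1}$ labelled subdivisions on $n$ nodes. Only $O(n!\,n^{b-2})$ of them have a line shorter than a given length. Finally, $b\le3c-3$, with equality exactly for cubic skeletons. For the oscillators of the Claim on a uniformly chosen such graph, $N/\tau(G)\to(k_3/\pi)^c$ in probability as $n\to\infty$.

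**The three anomalies.** In each statement below, the coupling is equation (2) with $a=1$, and the lines become long at fixed $\phi$.

*Loop flows increase capacity.* Take a ring with one source and one sink, joined by lines whose lengths have a limiting ratio other than one. States with a loop flow exist for injections well above the capacity of the cell $q=0$. The gain tends to a factor of three as $\phi\to0^+$.

*Dissipation increases capacity.* On the same ring, the limiting capacity of the cell $q=0$ increases with $\phi$ for small $\phi>0$.

*Dissipation promotes multistability.* At fixed $\gamma$, the threshold (5) increases with $\phi$. More strongly, for any $\phi>0$ and any skeleton, suitable junction loads make the occupied fraction of available cells tend to one. At $\phi=0$, on a simple cubic skeleton, this fraction is asymptotically at most $(7/8)^{c/6}$ for every choice of injections.

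## DISCUSSION

The number of available cells bounds the number of cohesive states. Theorem 5 shows that lossy networks asymptotically attain this bound on every skeleton, while lossless networks can miss it by an exponential factor.

The lossy theory is not a perturbation of the lossless one, because the limits $\phi\to0$ and $\ell\to\infty$ do not commute. The jump can go in either direction. Identical lossless oscillators on a figure eight occupy every available cell, since each loop can be twisted uniformly. By Corollary 4, the lossy long-line fraction tends to at most $1/9$ as $\phi\to0^+$.

Our results have three limitations. They count cohesive states only, and other stable states may exist. Their constants depend on the coupling, so weaker dissipation requires longer lines. They also assume fixed voltage amplitudes. The existence and counting statements apply unchanged to swing equations with unit damping, whose synchronous states also solve equation (3). We claim stability only for equation (1).

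## METHODS

**Extended couplings.** We replace each coupling $h$ outside $[-\gamma,\gamma]$ by

$$h(x)=\begin{cases}h(\gamma)+h'(\gamma)(x-\gamma),&x>\gamma,\\ h(-\gamma)+h'(-\gamma)(e^{x+\gamma}-1),&x<-\gamma.\end{cases}$$

This does not alter cohesive states. The extension is $C^1$, has a positive bounded derivative, is bounded below, and is unbounded above. All formulas below use it.

**Arbitrary graphs.** Let $W$ be the set of *real* vectors $u$ for which equation (3) has a solution in $R$.

For a spanning tree $T$, prescribe the differences $x_e\in[-\gamma_e,\gamma_e]$ on the $c$ edges outside $T$. This leaves a synchronization problem on $T$, with modified injections. Let $X_T$ be the set of $x$ for which that problem has a cohesive solution.

**Theorem 1.** *Assume (A).*

*(i) Each winding cell contains at most one cohesive synchronous state. Such a state is exponentially stable up to rotation.*

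*(ii)* $\displaystyle\operatorname{vol}W=(2\pi)^{-c}\sum_T\operatorname{vol}X_T$.

Thus $N=|W\cap\mathbb Z^c|$. Independent uniform phase shifts on the edges translate the lattice $\mathbb Z^c$ uniformly. Part (ii) therefore gives the exact mean number of cohesive states under such shifts.

**Local thresholds.** Assume now (A) and (B). An *arc* is a line together with a direction. Define

$$H_e(x)=h_e(x)+h_e(-x)-\omega_e.$$

This function is even and strictly convex. For $\lambda\ge-\omega_e$, let $k_e(\lambda)\ge0$ solve $H_e(k)=\lambda$. For smaller $\lambda$, put $k_e(\lambda)=0$. For a junction $v$ and an arc $e$ leaving it, set

$$r_v(\lambda)=\lambda+\omega_v-\sum_{e'\text{ leaving }v}h_{e'}(-k_{e'}(\lambda)),\qquad b_e(\lambda)=r_v(\lambda)+h_e(-k_e(\lambda)).$$

Both functions are continuous and increase with slope at least one. The first is the excess flow at $v$. The second is the flow entering $e$ if that arc takes the whole excess.

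Define $\mu_e$ by $b_e(\mu_e)=h_e(\gamma_e)$, and put

$$\bar\mu=\min_eH_e(\gamma_e),\qquad\lambda_1=\min\{\bar\mu,\min_e\mu_e\},$$

$$\lambda_0=\min\{\lambda:\ \lambda\ge-\omega_e\text{ for all lines }e,\ \ r_v(\lambda)\ge0\text{ for all junctions }v\},\tag{7}$$

$$\lambda^*(u)=\min\Big\{\lambda\ge\lambda_0:\ 2\pi|q_\sigma(u)|\le\sum_{e\in\sigma}\ell_ek_e(\lambda)\text{ for all cycles }\sigma\text{ of }\Gamma\Big\}.\tag{8}$$

The *local data* are a finite list of line types $(h_e,\gamma_e,\omega_e)$, a bound on the degrees, and a bound on $|\omega_v|$.

**Theorem 2.** *Assume (A) and (B). There is a constant $K$, depending only on the local data, such that the following hold with $\eta=K\log\ell/\ell$.*

*(i) If the cell $u$ is occupied, its state satisfies $|\lambda-\lambda^*(u)|\le\eta$.*

*(ii) If $\lambda^*(u)\le\lambda_1-\eta$, the cell $u$ is occupied.*

*(iii) A cohesive initial condition with $\dot\theta_i\ge-\lambda_1+\eta$ for all $i$ stays cohesive. It converges, up to rotation, to the synchronous state of its own cell.*

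**The counting law.** Fix the skeleton and all parameters. Let $\ell_e/M\to L_e>0$ as $M\to\infty$. We assume one of two conditions:

- **(C1)** $\lambda_0<\lambda_1$.
- **(C2)** Exactly one constraint in equation (7) is an equality at $\lambda_0$, and $\lambda_0$ differs from $\bar\mu$ and from all $\mu_e$. The corresponding line or junction is the *pacemaker*.

Condition (C2) holds for almost every choice of injections. Indeed, each of the levels involved decreases strictly with the injection of its own line or junction. Also, $-\omega_e<H_e(\gamma_e)$, and the zero of $r_v$ lies below $\mu_e$ for each arc $e$ leaving $v$.

A *routing* $U$ is a connected spanning subgraph of $\Gamma$ with exactly one cycle $\sigma(U)$. The cycle is given one of its two orientations, and the other lines are directed toward it. Put $\mu_U=\min\{\bar\mu,\min_{e\in U}\mu_e\}$, the minimum being over the arcs of $U$.

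Under (C1), every spanning tree of $\Gamma$ is called *admissible*. Under (C2), consider the spanning trees $T$ that contain the pacemaker. Direct their lines toward it, giving a pacemaker line both directions, and define $\mu_T$ as above. Such a tree is admissible if $\mu_T>\lambda_0$.

**Theorem 3.** *Under (A), (B), and either (C1) or (C2),*

$$\lim_{M\to\infty}\frac{\pi^cN}{M^c}=\sum_{T\text{ admissible}}\ \prod_{e\notin T}L_ek_e(\lambda_0)+\frac12\sum_{U:\,\mu_U>\lambda_0}\int_{\lambda_0}^{\mu_U}\Big(\prod_{e\notin U}L_ek_e(\lambda)\Big)\sum_{e\in\sigma(U)}L_ek_e'(\lambda)\,d\lambda,$$

*where the products run over lines.*

The first sum counts states entrained by a local pacemaker. The second counts states entrained by a loop flow.

**Corollary 4.** *Assume (A) and (B), with the same $h$ and $\gamma$ on all lines and all injections zero. For $d\ge2$, let $k_d\in(0,\gamma]$ solve*

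$$h(k)-(d-2)h(-k)=h(\gamma).$$

*(i) In the limit of Theorem 3, on a skeleton of maximum degree $d$, we have $N\sim(k_d/\pi)^c\,\tau(G)$.*

*(ii) Let the skeleton be cubic, of any size. The cell $u$ is occupied if $\kappa(u)\le k_3-\eta$, and is not occupied if $\kappa(u)\ge k_3+\eta$. Here $\eta=K\log\ell/\ell$, with $K$ depending only on $h$ and $\gamma$. Equation (6) holds.*

For the coupling (2), $k_3$ is given by equation (5). Part (ii) fails for every positive threshold when $\phi=0$, as shown in Section S4.

**Anomalies.** In the last two statements, the coupling is equation (2) with $a=1$, and $\gamma<\pi/2-\phi$.

**Theorem 5.** *Fix the skeleton and let $\ell\to\infty$.*

*(i) Let $\phi>0$. Give each junction of degree $d_v$ the injection $(d_v-2)h(-\gamma)$, and all other nodes zero injection. The fraction of available cells that are occupied tends to one.*

*(ii) Let $\phi=0$, and let the skeleton be a simple cubic graph. This fraction is at most $(7/8)^{c/6}+o(1)$, uniformly over all injections at all nodes.*

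**Proposition 6.** *Let $\phi>0$. Join a source $\omega=p>0$ to a sink $\omega=-p$ by two lines with $\omega_e=0$ and $L_1\ne L_2$. Let $k_*$ solve $2h(k)-h(-k)=h(\gamma)$, and put $p_c=2\cos\phi\sin k_*$.*

*For fixed $p$ and large $M$, the cell $q=0$ is occupied if $p<p_c$ and is not occupied if $p>p_c$. As $\phi\to0^+$, $p_c\to\frac23\sin\gamma$ and $dp_c/d\phi$ has a positive limit. Some cell $q\ne0$ is occupied for an injection $p=2\cos\phi\sin\gamma-O(1/M)$.*

---

# Supplementary Information

We use three standard facts.

- **(F1)** The matrix $C$ is totally unimodular. A $c\times c$ minor is nonzero exactly when its columns form the complement of a spanning tree. The kernel of $C$ consists of the vectors $\psi_i-\psi_j$.
- **(F2)** Given $\beta_e\ge0$, there is a vector $\Delta$ with $C\Delta=2\pi u$ and $|\Delta_e|\le\beta_e$ if and only if $2\pi|q_\sigma(u)|\le\sum_{e\in\sigma}\beta_e$ for every cycle. This is the existence of potentials in a digraph without negative cycles [15].
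- **(F3)** The volume of a zonotope $\sum_e[0,1]z_e\subset\mathbb R^c$ is the sum of the absolute $c\times c$ minors of $(z_e)$. For integer $z_e$, its number of integer points is the sum, over linearly independent subfamilies, of the greatest common divisor of their maximal minors. The empty family contributes one [16].

### Section S1. Proof of Theorem 1

Let $w_{ij}>0$ on both directions of each edge. The quantity $\sum_jw_{ij}(\psi_i-\psi_j)$ is nonnegative at a maximum of $\psi$ and nonpositive at a minimum. If it is independent of $i$, it is therefore zero. The maximum then propagates to all neighbors, so $\psi$ is constant. We call this the *maximum principle*.

**Lemma S1.** *On any connected graph, including a tree, the extended equation (3) has a unique solution $(\Delta(u),\lambda(u))$ for each $u\in\mathbb R^c$. It is $C^1$ in $u$. Moreover, $\lambda(u)\le\max_iF_i(\Delta')$ whenever $C\Delta'=2\pi u$.*

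*Proof.* If $C\Delta=C\Delta'$, then $\Delta_{ij}-\Delta'_{ij}=\psi_i-\psi_j$. The mean value theorem gives

$$F_i(\Delta)-F_i(\Delta')=\sum_jw_{ij}(\psi_i-\psi_j),\qquad w_{ij}>0.\tag{S1}$$

Evaluating at a minimum of $\psi$ proves the last assertion.

Consider the map $\Phi(\Delta,\lambda)=(F(\Delta)-\lambda\mathbf 1,\,C\Delta)$ from $\mathbb R^{m+1}$ to itself. It is injective by equation (S1) and the maximum principle. The same argument with weights $h'_{ij}$ shows that its derivative is invertible.

Suppose that $\Phi(\Delta,\lambda)$ is bounded, and choose a bounded $\Delta'$ with $C\Delta'=C\Delta$. Equation (S1) at the extrema of $\psi$ bounds $\lambda$, and hence $F(\Delta)$. The couplings are bounded below and unbounded above, so every $\Delta_{ij}$ is bounded above. Antisymmetry bounds it below. Thus $\Phi$ is proper. Its image is open and closed, so $\Phi$ is a diffeomorphism. ∎

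This proves uniqueness in part (i). At a cohesive state, the Jacobian of equation (1) is minus the Laplacian of a strongly connected weighted digraph. Its zero eigenvalue is simple and the others have negative real parts, which proves stability.

For part (ii), put $D=\partial\Delta/\partial u$, so that $CD=2\pi I$. We claim that $CtD$ is invertible for every positive diagonal matrix $t$. Let $\xi=Dv$ satisfy $Ct\xi=0$. Then $t_{ij}\xi_{ij}=\psi_i-\psi_j$. Differentiating equation (3) shows that $\sum_jh'_{ij}\xi_{ij}$ is independent of $i$. The maximum principle with weights $h'_{ij}/t_{ij}$ gives $\xi=0$, hence $v=0$.

By the Cauchy–Binet formula,

$$\det(CtD)=\sum_S\Big(\prod_{e\in S}t_e\Big)\det C_S\,\det D_S,$$

where $S$ runs over complements of spanning trees. This polynomial is positive at $t=I$, and so for all positive $t$. Letting $t$ tend to the indicator of $S$ shows that each coefficient is nonnegative. By (F1),

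$$(2\pi)^c=\sum_S|\det D_S|.\tag{S2}$$

Let $S$ be the complement of $T$. The map $u\mapsto\Delta_S(u)$ is injective, by Lemma S1 applied to $T$ with modified injections. It maps $W$ onto $X_T$. Integrating equation (S2) over $W$ and changing variables proves (ii). ∎

### Section S2. Proof of Theorem 2

Along an arc $e$, let $x_1,\dots,x_{\ell_e}$ be the successive angular differences. Write $y_e=x_1$ for the first and $s_e$ for their mean. Reversing the arc changes the sign of $s_e$. We drop the index $e$ when no confusion arises. At the $j$th interior node,

$$F=h(x_{j+1})+h(-x_j)-\omega_e=h(x_{j+1})-h(x_j)+H(x_j).\tag{S3}$$

In the next three lemmas, all $F_i$ are bounded above by a given constant. As in Lemma S1, this bounds $\Delta$. The letter $K$ denotes constants depending only on that bound and on the local data, and $\delta$ denotes a quantity $K/\ell$.

**Lemma S2.** *If $F_i(\Delta)\le\Lambda$ for all $i$, then $y_e\ge-k_e(\Lambda+\delta)$ on every arc. If also $\Lambda+\delta<\lambda_1$, then $\Delta$ lies in the interior of $R$.*

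*Proof.* Put $k=k_e(\Lambda)$. Then $H(x)\ge\Lambda$ for $|x|\ge k$, so equation (S3) gives $x_{j+1}\le x_j$ whenever $|x_j|\ge k$.

If $x_1<-k$, it follows that $x_j\le x_1$ for all $j$. Summing equation (S3) gives

$$(\ell_e-1)\,[H(x_1)-\Lambda]\le h(x_1)-h(x_{\ell_e})\le K.$$

This proves the first assertion.

If $x_j\le k$, then $h(x_{j+1})\le\Lambda+\omega_e-h(-k)\le h(k)$. Hence $x_j\le\max\{y_e,k\}$ for all $j$. At the junction that $e$ leaves, the first assertion applied to the other arcs gives $h_e(y_e)\le b_e(\Lambda+\delta)$.

If $\Lambda+\delta<\lambda_1$, then both $y_e$ and $k$ are smaller than $\gamma_e$. So $x_j<\gamma_e$ on every arc, and the reversed arcs give the lower bounds. ∎

For a solution of equation (3), equation (S3) expresses $x_{j+1}$ as an increasing function of $x_j$. The sequence $(x_j)$ is therefore monotone. The equation at a junction reads

$$\sum_{e\text{ leaving }v}\big[h_e(y_e)-h_e(-k_e(\lambda))\big]=r_v(\lambda).\tag{S4}$$

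**Lemma S3.** *Consider a solution and an arc with $k=k_e(\lambda)>0$. If $y_e+k\ge t>0$, then*

$$\ell_e(k-s_e)\le K\,[1+\log_+(1/t)].$$

*Proof.* The increasing recursion fixes $\pm k$. If $y_e\ge k$, then all $x_j\ge k$ and there is nothing to prove. Otherwise $|x_j|<k$ for all $j$. By (B), $H'(x)\ge x/K$ on the relevant bounded range of $x\ge0$. Hence

$$h(x_{j+1})-h(x_j)=H(k)-H(x_j)\ge(k^2-x_j^2)/K.$$

Since $h'$ and $k$ are bounded,

$$\log\frac{k+x_{j+1}}{k+x_j}\ge\frac{k-x_j}{K}.$$

Summing over $j<\ell_e$ bounds $\sum_{j<\ell_e}(k-x_j)$ by $K\log(2k/t)$. The last term is at most $2k$. ∎

**Lemma S4.** *Every solution satisfies $-K/\ell\le\lambda-\lambda^*(u)\le K\log\ell/\ell$.*

*Proof.* Summing equation (S3) shows that the mean of $H(x_j)$ along a line is at most $\lambda+\delta$. By Jensen's inequality, $H_e(s_e)\le\lambda+\delta$. Therefore

$$\lambda+\delta\ge-\omega_e,\qquad|s_e|\le k_e(\lambda+\delta).\tag{S5}$$

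Lemma S2 gives $r_v(\lambda+\delta)\ge\lambda+\omega_v-\sum_eh_e(y_e)=0$. Since $2\pi q_\sigma=\sum_{e\in\sigma}\ell_es_e$, the level $\lambda+\delta$ meets all constraints in equations (7) and (8). Hence $\lambda^*\le\lambda+\delta$.

Now suppose that $t=\lambda-\lambda^*>0$. Then all $k_e(\lambda)$ are positive, and $r_v(\lambda)\ge t$ at every junction. By equation (S4), each junction has an outgoing arc with $y_e+k_e(\lambda)\ge t/K$. Also $k_e(\lambda)\ge k_e(\lambda^*)+t/K$, because $H_e'$ is bounded. On the chosen arcs, Lemma S3 gives

$$s_e-k_e(\lambda^*)\ge\frac tK-\frac{K\,[1+\log_+(K/t)]}{\ell}.$$

The right side is positive once $t$ exceeds a large multiple of $\log\ell/\ell$. In that case $s_e>0$ on all chosen arcs, so no line is chosen in both directions. Following the chosen arcs yields a cycle with $2\pi q_\sigma>\sum_{e\in\sigma}\ell_ek_e(\lambda^*)$. This contradicts equation (8). ∎

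*Proof of Theorem 2.* At a cohesive state, $\lambda$ is bounded in terms of the local data. Part (i) is then Lemma S4.

In part (ii), $\lambda^*(u)\le\bar\mu$, so the cell is available by (F2). Lemma S1 bounds $\lambda(u)$ in terms of the local data. For a large enough constant in $\eta$, Lemma S4 gives $\lambda(u)+\delta<\lambda_1$. By Lemma S2, $\Delta(u)$ is cohesive.

For part (iii), run the extended dynamics $\dot\Delta_{ij}=F_j-F_i$. It conserves $C\Delta$, and

$$\dot F_i=-\sum_jh'_{ij}(\Delta_{ij})(F_i-F_j).\tag{S6}$$

Thus $\max_iF_i$ does not increase. By Lemma S2, the trajectory stays in the interior of $R$, where it solves equation (1).

The weights in equation (S6) stay in a compact subset of $(0,\infty)$. As $G$ is connected, the transition matrices over unit time intervals are stochastic, with entries uniformly bounded below by a positive number. Hence $\max_iF_i-\min_iF_i\to0$. Every limit point solves equation (3), and so equals $\Delta(u)$. ∎

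### Section S3. Proof of Theorem 3

**Rescaling.** Orient the edges of each line consistently. They then share the same column $C_e$ of $C$. Put

$$P(s)=\frac1{2\pi}\sum_eL_es_eC_e,\qquad Z(\lambda)=\{P(s):|s_e|\le k_e(\lambda)\},$$

and $\lambda_\infty(w)=\min\{\lambda\ge\lambda_0:w\in Z(\lambda)\}$.

For $w\in\mathbb R^c$, let $u_M=\lfloor Mw\rfloor$. Then $N/M^c$ is the volume of the set of $w$ for which $u_M$ is occupied. These sets are uniformly bounded. By dominated convergence, it suffices to decide, for almost every $w$, whether $u_M$ is occupied for large $M$.

Fix $w$. There are vectors $\Delta'$, bounded uniformly in $M$, with $C\Delta'=2\pi u_M$. Lemma S1 then bounds $\lambda(u_M)$, so Section S2 applies. Each $k_e$ is continuous and strictly increasing on $[\lambda_0,\infty)$. Together with (F2), this gives $\lambda^*(u_M)\to\lambda:=\lambda_\infty(w)$. By Lemma S4, also $\lambda(u_M)\to\lambda$.

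Take any subsequential limit of the numbers $s_e$ and $y_e$, and write $k_e=k_e(\lambda)$. The limit satisfies equation (S4). Equation (S5) and Lemmas S2 and S3 give

$$P(s)=w,\qquad|s_e|\le k_e,\qquad y_e\ge-k_e,\qquad y_e>-k_e\ \Rightarrow\ s_e=k_e.\tag{S7}$$

The last implication is trivial when $k_e=0$.

Call an arc *active* if $y_e>-k_e$, and a line *tight* if $|s_e|=k_e$. Active arcs lie on tight lines. A line with $k_e>0$ cannot be active in both directions. Every junction with $r_v(\lambda)>0$ has an active outgoing arc.

**A null set.** Discard every $w=P(s)$, with $|s_e|\le k_e(\lambda)$ and $\lambda\ge\lambda_0$, for which one of the following holds.

- We have $\lambda>\lambda_0$, and the tight lines contain two independent cycles $\sigma,\sigma'$. Then $(q_\sigma(w),q_{\sigma'}(w))$ lies on one of finitely many $C^1$ curves parametrized by $\lambda$.
- The level $\lambda$ is one of $\lambda_0$, $\bar\mu$, $\mu_e$, and the tight lines contain a cycle. Then $w$ lies on one of finitely many hyperplanes.

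The discarded set has measure zero.

**The case $\lambda>\lambda_0$.** All $r_v$ and $k_e$ are positive. Each component of the graph of active lines has at least as many lines as junctions, and so contains a cycle. The tight lines contain only one cycle. Hence the active arcs form a routing $U$, with exactly one arc leaving each junction, and no other line is tight. Thus $w$ belongs to

$$A_U=\{P(s):\ \lambda>\lambda_0,\ \ s_e=k_e(\lambda)\text{ on the arcs of }U,\ \ |s_e|<k_e(\lambda)\text{ on the other lines}\}.$$

We claim that $w$ determines the triple $(U,\lambda,s)$ in such a representation. The tight oriented cycle forces $\lambda=\lambda_\infty(w)$. Given a second triple $(U',\lambda,s')$, use (F1) to write

$$L_e(s_e-s'_e)=\psi_{\mathrm{tail}(e)}-\psi_{\mathrm{head}(e)}.$$

Then $\psi$ is nonincreasing along $U$ and nondecreasing along $U'$. It is therefore constant on $\sigma(U)$. So $s'=s$ on that cycle, which gives $\sigma(U')=\sigma(U)$. Every junction reaches this cycle along both routings. Hence $\psi$ is constant, and the triples agree. In particular, the sets $A_U$ are disjoint, and $U$ does not depend on the subsequence.

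By equation (S4), $h_e(y_e)=b_e(\lambda)$ on the arcs of $U$, while $y_e=-k_e$ on all other arcs. Since $(x_j)$ is monotone, a solution is cohesive exactly when $|y_e|\le\gamma_e$ on every arc. There are three possibilities.

- If $\lambda<\mu_U$, all these inequalities are strict in the limit.
- If $\lambda>\mu_e$ for an arc of $U$, then $y_e>\gamma_e$.
- If $\lambda>H_e(\gamma_e)$ for some line, an inactive arc of that line has $y_e=-k_e<-\gamma_e$.

So, for large $M$, the cell $u_M$ is occupied exactly when $\lambda<\mu_U$.

To compute the volume of this part of $A_U$, use the fundamental cycles of a spanning tree contained in $U$. This change of cycle basis is unimodular. One coordinate of $2\pi w$ is $\sum_{e\in\sigma(U)}L_ek_e(\lambda)$. The other $c-1$ coordinates have the form $L_es_e$ plus a function of $\lambda$, one for each line $e\notin U$. The volume is therefore

$$(2\pi)^{-c}\int_{\lambda_0}^{\mu_U}\Big(\prod_{e\notin U}2L_ek_e(\lambda)\Big)\sum_{e\in\sigma(U)}L_ek'_e(\lambda)\,d\lambda.$$

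This gives the second sum in the theorem.

**The case $\lambda=\lambda_0$.** Under (C1), Theorem 2(ii) shows that $u_M$ is occupied for large $M$. By (F1) and (F3),

$$\operatorname{vol}Z(\lambda)=\pi^{-c}\sum_T\prod_{e\notin T}L_ek_e(\lambda).\tag{S8}$$

Taking $\lambda=\lambda_0$ gives the first sum.

Under (C2), the tight lines form a forest, so there are fewer tight lines than junctions.

If the pacemaker is a junction, all $k_e$ are positive and every other junction has an active arc. These arcs must form a spanning tree $T$ directed toward the pacemaker.

If the pacemaker is a line, every junction has an active arc, and only that line can be active in both directions. The active arcs are then its two arcs, together with the other lines of a spanning tree $T$ directed toward it.

In both cases, $w$ lies in the open parallelepiped $A_T\subset Z(\lambda_0)$ defined by $s_e=k_e$ on the arcs of $T$ and $|s_e|<k_e$ elsewhere. Its volume is $\pi^{-c}\prod_{e\notin T}L_ek_e(\lambda_0)$. The argument with $\psi$, with the pacemaker in place of the cycle, shows that these parallelepipeds are disjoint. Each junction has at most one active arc, so the preceding cohesiveness test applies. For large $M$, the cell is occupied exactly when $\lambda_0<\mu_T$. This gives the first sum. ∎

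### Section S4. Proof of Corollary 4

Here $\lambda_0=0$ and $\lambda^*(u)=H(\kappa(u))$. On an arc leaving a junction of degree $d_v$,

$$b_e(H(k))=h(k)-(d_v-2)h(-k).$$

Every routing has an arc leaving a junction of maximum degree, so $\mu_U=\lambda_1=H(k_d)>0$ for all $U$. By Section S3, the limiting occupied set is $Z(\lambda_1)$, up to a null set. Part (i) follows from equation (S8) and the identity $\tau(G)=\sum_T\prod_{e\notin T}\ell_e$, where $T$ runs over spanning trees of $\Gamma$.

In part (ii), the sufficient condition follows from Theorem 2(ii) and the convexity of $H$.

For the necessary condition, consider a cohesive state with $k=k(\lambda)\ge k_3$. At most one arc of each line has $s_e>0$, and there are $3/2$ lines per junction. Some junction therefore has two outgoing arcs with $s_e\le0$. On these arcs, Lemma S3 forces $y_e\le-k+K/\ell$. The third arc then satisfies

$$h(\gamma)\ge h(y_e)\ge\lambda-2h(-k)-K/\ell=h(k)-h(-k)-K/\ell.$$

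Hence every cohesive state has $k(\lambda)\le k_3+K/\ell$. By Lemma S4, $\kappa(u)\le k_3+K/\ell$.

It remains to count the integer vectors with $\kappa(u)\le k$. By (F2), they are the integer points of the zonotope $\sum_e[-\beta_e,\beta_e]C_e$, where $\beta_e=\ell_ek/2\pi$. For integer $\beta_e$, (F1) and (F3) give the count $\sum_I\prod_{e\in I}2\beta_e$, with $I$ running over independent sets of columns. Each such set lies in the complement of a spanning tree. So the count lies between $\sum_T\prod_{e\notin T}2\beta_e$ and $\sum_T\prod_{e\notin T}(2\beta_e+1)$. Rounding $\beta_e$ down and up gives

$$\tau(G)\Big(\frac k\pi-\frac2\ell\Big)_+^c\le\#\{u\in\mathbb Z^c:\kappa(u)\le k\}\le\tau(G)\Big(\frac k\pi+\frac3\ell\Big)^c.\tag{S9}$$

Equation (6) follows by taking $k=k_3\pm\eta$. ∎

*Remark (failure without losses).* Let $h=\sin$, $\gamma<\pi/2$, and $\omega=0$. Join the roots of two binary trees of depth $D$, and give all these lines length $\ell$. Join corresponding leaves by lines of length $2^D\ell$. After suppressing vertices of degree two, the skeleton is cubic.

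Prescribe winding number $\ell$ on each cycle formed by the root line, the two paths to a pair of corresponding leaves, and the line joining those leaves. Placing all the twist on the long lines shows that $\kappa\le2\pi\,2^{-D}$.

In a cohesive state, uniqueness and symmetry force the flow to halve at each branching. The angular differences at depth $j$ are then at most $2^{-j}\gamma$. The total around each of these cycles is at most $4\gamma\ell<2\pi\ell$. The cell is therefore not occupied, for any $\ell$, although $\kappa$ can be arbitrarily small.

### Section S5. Proofs of Theorem 5 and Proposition 6

**Theorem 5(i).** By equation (S9), the number of available cells is asymptotic to $(\gamma/\pi)^c\tau(G)$. With the stated injections,

$$b_e(H(\gamma))=h(\gamma),\qquad r_v(H(\gamma))=h(\gamma)-h(-\gamma)>0.$$

Hence $\lambda_0<\lambda_1=H(\gamma)$. For large $\ell$, Theorem 2(ii) shows that all cells with $\kappa(u)\le\gamma-O(\eta)$ are occupied. Equation (S9) concludes the proof.

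**Theorem 5(ii).** Fix $\gamma'\in(\gamma,\pi/2)$, and define $R$, $W$, $X_T$ and the extension using $\gamma'$.

*Step 1: $N\le\operatorname{vol}W$ for large $\ell$.* Start from a cell $u$ that is occupied for the bound $\gamma$. Move along $u+tv$, with $v\in[0,1]^c$ and $0\le t\le1$, and put $\xi=d\Delta/dt$.

While $\Delta\in R$, flow conservation shows that $f_e=\cos(\Delta_e)\xi_e$ is a circulation. It is constant along each line, and $f=C^\top z$ with $\|z\|_\infty\le\|f\|_\infty$. Summing over the edges of $G$,

$$\ell\,\|f\|_\infty^2\le\sum_ef_e\xi_e=2\pi\,z\cdot v\le2\pi c\,\|f\|_\infty.$$

Thus $\|\xi\|_\infty\le2\pi c/(\ell\cos\gamma')$. For large $\ell$, independently of the injections, the path stays in $R$. So $W$ contains the disjoint unit cubes $u+[0,1)^c$.

*Step 2: the volume of $X_T$.* A spanning tree of $G$ omits one edge from each line outside a spanning tree $T_0$ of $\Gamma$. Choose the differences $x_e$ on the omitted edges independently and uniformly in $[-\gamma',\gamma']$.

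Without losses, $\lambda$ is minus the mean injection. The flow through a given edge of a line of $T_0$ is therefore a constant plus $\sum\pm\sin x_e$. The sum runs over the fundamental cycles through that line. On $X_T$, this flow is at most $\sin\gamma'$ in absolute value.

For any constant $b$,

$$\Pr\big(|b+\sin x+\sin x'|\le\sin\gamma'\big)\le7/8.\tag{S10}$$

Indeed, by symmetry we may take $b\ge0$. The event $x+x'>\gamma'$ has probability $1/8$. On it, both variables are positive, and concavity gives $\sin x+\sin x'>\sin\gamma'$.

Root $T_0$, and reveal the variables two at a time as follows. Among the lines of $T_0$ that lie on at least two unrevealed fundamental cycles, choose one farthest from the root. Its lower endpoint meets two other lines. Each of them lies on at most one unrevealed fundamental cycle, either by our choice or because it is outside $T_0$. So the chosen line lies on exactly two. Reveal their variables. By equation (S10), the flow constraint on the chosen line holds with conditional probability at most $7/8$.

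When the procedure stops, the unrevealed cycles share no line. As $\Gamma$ is cubic, they share no junction either. As $\Gamma$ is simple and has $2c-2$ junctions, at most $(2c-2)/3$ cycles remain. There were therefore at least $c/6$ steps, and

$$\operatorname{vol}X_T\le(2\gamma')^c(7/8)^{c/6}.$$

Step 1 and Theorem 1(ii) give $N\le(\gamma'/\pi)^c\,\tau(G)\,(7/8)^{c/6}$ for large $\ell$. Letting $\gamma'\downarrow\gamma$ completes the proof. ∎

**Proposition 6.** The sink is the pacemaker, and $\lambda_0=H(k_0)$ with $h(k_0)-h(-k_0)=p$. On arcs leaving the source, $b_e(H(k))=h(k)+p$. On arcs leaving the sink, $b_e(H(k))=h(k)-p$. Thus $\lambda_0<\lambda_1$ exactly when $h(k_0)+p<h(\gamma)$, that is, when $p<p_c$. In that case Theorem 2(ii) applies to $q=0$.

Let $p>p_c$, and apply equation (S7) at $w=0$. If both arcs leaving the source were active, we would have $2\pi|w|=k_0|L_1-L_2|\ne0$. So exactly one is active. It satisfies $h(y_e)=h(k_0)+p>h(\gamma)$, and the cell is not occupied for large $M$.

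The equation defining $k_*$ can be written as

$$p_c=\tfrac23\big[\cos\phi\sin\gamma+\sin\phi\,(\cos k_*-\cos\gamma)\big].$$

Here $k_*$ is smooth in $\phi$, with $3\sin k_*=\sin\gamma$ at $\phi=0$. At that point, $p_c=\frac23\sin\gamma$ and $dp_c/d\phi=\frac23(\cos k_*-\cos\gamma)>0$.

Finally, set every angular difference from source to sink equal to $k\in(0,\gamma]$. This solves equation (3) whenever $k(\ell_1-\ell_2)\in2\pi\mathbb Z$ and $p=h(k)-h(-k)=2\cos\phi\sin k$. The largest such $k$ is $\gamma-O(1/M)$. ∎
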